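# A spike-triggered width rule makes dense Gaussian tuning nearly optimal for all decision tasks at once

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine discriminations favor narrow tuning functions and coarse discriminations favor wide ones. We ask whether a population can avoid this conflict by adjusting its width in response to its own spikes. We consider a static scalar stimulus and a dense population of Poisson neurons with Gaussian tuning, no baseline firing, and a common width that can be changed instantly and without bound. In this model, neither a predetermined schedule nor a rule that only narrows attains the best error exponent at every stimulus separation. One simple rule does: set the width to $0.285$ times the elapsed effective time times the flat-prior posterior variance. The spike times that drive this rule carry no information about the stimulus. Given a fraction $\varepsilon\le1$ of extra time, its Bayes risk is within a factor $O(\varepsilon^{-1.512\ldots})$ of that of the best feedback rule designed for the task, for every prior, loss and deadline. No rule improves this order. Simultaneous attainment of the best fixed-width exponents extends to all symmetric, strictly positive, log-concave tuning shapes, and is impossible for Lorentzian tuning.

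**Keywords:** Tuning functions, population coding, Bayesian decoding, feedback, neurometric function, error exponent.

## 1 Introduction

A sensory population serves many decisions, and it seldom knows which one will be required or when. Yet the best tuning depends on the decision. The optimal width varies with the separation between the stimuli to be discriminated (Kang et al., 2004), with the prior and the decoding time (Yaeli and Meir, 2010; Harel and Meir, 2020), and with whether the goal is estimation or control (Susemihl et al., 2014). Berens et al. (2011) proposed judging a code by its whole neurometric function, the discrimination error as a function of separation. Any fixed code is a compromise between the different parts of this function.

Yaeli and Meir (2010) introduced a further degree of freedom by letting the width respond to the spikes of the current trial. Greedy minimization of the mean squared error (MSE) led them to a process that divides the width by $\sqrt2$ at each spike. In their simulations a predetermined narrowing did at least as well, which suggests that the feedback is dispensable. This is plausible, because the total spike count of a dense population is independent of the stimulus. We ask whether such feedback can achieve anything that a predetermined schedule cannot. We find that it lets a single code be nearly optimal for all tasks.

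The closest mathematical results concern controlled sensing with a fixed budget. For two known hypotheses, feedback does not improve the best Chernoff exponent (Hayashi, 2009; Nitinawarat et al., 2013). With more hypotheses it can help (Nitinawarat et al., 2013), and Vijayan (2025) used Blackwell approachability to improve on static designs. Those designs are not shown to reach the pairwise Chernoff bound in general. In best-arm identification, adaptive designs can dominate uniform sampling (Imbens et al., 2025), but in general none matches the best static design on every instance (Degenne, 2023). For tuning widths we obtain a stronger conclusion. One rule reaches a continuum of pairwise bounds simultaneously, it does so without looking at any informative observation, and its remaining loss can be determined up to constant factors.

Section 2.1 shows why fixed and narrowing widths fall short. Section 2.2 presents the rule and its two optimality properties, and Section 2.3 examines the role of the tuning shape. Implications and limitations are discussed in Section 3. The proofs are in Section 4, with three technical estimates in the Supplementary Material.

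## 2 Results

We use the dense limit of the model of Yaeli and Meir (2010), measuring time in their effective units. A static stimulus $X\in\mathbb R$ drives Poisson neurons whose Gaussian tuning functions have uniformly spread centers, a fixed peak rate and a common width $\alpha(t)\in(0,\infty)$. The population then fires at total rate $\alpha(t)$. A spike at time $t_i$ carries a *label* $\ell_i\sim\mathcal N(X,\alpha_i^2)$, the center of the neuron that fired, where $\alpha_i=\alpha(t_i)$. The accumulated precision is

$$P_t=\sum_{t_i\le t}\alpha_i^{-2},$$

and $1/P_t$ is the posterior variance under a flat prior.

A *rule* chooses $\alpha(t)$ from earlier spike times, earlier labels and an independent random seed. We require finitely many spikes in finite time, with one exception. A rule is *blind* if it ignores the labels, so that its spike times and widths are independent of $X$. For blind rules we allow spikes to accumulate at $t=0$, provided that $P_t<\infty$.

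The *discrimination error* $\mathcal E(\delta,T)$ of a rule is the least error probability at time $T$ for equiprobable stimuli $x\pm\delta/2$, maximized over $x$. For a blind rule the location $x$ is irrelevant. Throughout, $c$ and $C$ denote positive absolute constants unless a dependence is indicated, and $\asymp$ means equality up to such constants.

Let $v=1.2564\ldots$ be the positive root of $e^v=1+2v$, and put

$$\theta=e^{-v}\approx0.285,\qquad g=2\theta\sqrt v\approx0.638,\qquad \kappa=g/\sqrt8\approx0.226 .$$

Differentiation shows that $(1-e^{-\xi^2})/\xi$ has a unique, nondegenerate maximum $g$ at $\xi=\sqrt v$. Thus

$$\frac{1-e^{-\xi^2}}{\xi}\le g-c\min\{(\xi-\sqrt v)^2,1\}\qquad(\xi>0).\tag{1}$$

### 2.1 Predetermined and narrowing widths

For a deterministic schedule, $\mathcal E(\delta,T)$ lies between $c(1+\Lambda)^{-1/2}e^{-\Lambda}$ and $e^{-\Lambda}$, where

$$\Lambda(\delta)=\int_0^T\alpha(t)\left(1-e^{-\delta^2/(8\alpha(t)^2)}\right)dt \tag{2}$$

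is the Chernoff distance (Section 4.2). By (1), $\Lambda(\delta)\le\kappa\delta T$, with equality only for the constant width $\delta/\sqrt{8v}\approx0.315\,\delta$. Since $\int_0^\infty(1-e^{-\xi^2})\xi^{-2}d\xi=\sqrt\pi$, every schedule obeys

$$\int_0^\infty\frac{\Lambda(\delta)}{\kappa\delta T}\,\frac{d\delta}{\delta}=\frac{\sqrt\pi}{g}\approx2.78 .\tag{3}$$

A schedule therefore has the equivalent of about four octaves of full efficiency, which it can only redistribute among separations. The same holds for a static mixture of widths with the same total density, since (2) is then averaged over the widths.

Spike-triggered narrowing does not solve the problem. The greedy process of Yaeli and Meir, started at width $\sigma$, has $\mathcal E(\delta,T)\ge\exp(-C_{\delta,\sigma}T^{2/3})$ for $T\ge1$, so its exponent is zero. More generally, for any rule on $t>0$ whose width never increases, there is a finite $a$ such that $\mathcal E(\delta,T)\ge c_\delta e^{-aT}$ for all $\delta$ and $T\ge1$. Both facts are verified in Section 4.2. A rule that attains the exponent $\kappa\delta$ for all $\delta$ must sometimes widen.

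### 2.2 A universal width process

Consider the blind rule

$$\boxed{\ \alpha(t)=\theta\,\frac{t}{P_{t-}}\ }\tag{4}$$

The width grows linearly during silence and drops at each spike. We use a scale-invariant solution of (4) starting from $P_0=0$, constructed in Section S1, and call it the *universal rule*. It makes no reference to a prior, a loss or a deadline.

To see where (4) comes from, note that the error at separation $\delta$ on a given trial is roughly $\exp(-\delta^2P_t/8)$. Its exponent falls short of the benchmark by $\kappa\delta t-\delta^2P_t/8$. The shortfall is largest at $\delta=4\kappa t/P_t$, and (4) is the best width for that separation. Intuitively, errors at different separations come from different rare trials, so the separations need not compete for the same width.

#### 2.2.1 Discrimination

**Result 1.** *For Gaussian tuning, the following hold uniformly for $\delta T\ge1$ and $\delta_0T\ge1$.*

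*(a) The least error over all rules, including rules designed for $\delta$ and $T$, is*
$$\mathcal E^*(\delta,T)\asymp(\delta T)^{-1/2}e^{-\kappa\delta T}.$$

*(b) The universal rule satisfies*
$$\mathcal E(\delta,T)\le C(\delta T)^{v-1/2}\,\mathcal E^*(\delta,T).$$

*(c) For every rule, every $T$ and every $\delta_0$, some $\delta\in[\delta_0,2\delta_0]$ has*
$$\mathcal E(\delta,T)\ge c(\delta T)^{v-1/2}\,\mathcal E^*(\delta,T).$$

The universal rule thus attains the optimal exponent at every separation. What remains of the trade-off is the factor $(\delta T)^{0.756\ldots}$. By (c), this factor is unavoidable even for a rule that reads the labels, knows the deadline, and knows the separation to within an octave.

#### 2.2.2 Arbitrary priors and losses

A *task* consists of a prior on $\mathbb R$, a countable set of actions and a nonnegative measurable loss. Estimation under squared error is included by allowing rational estimates. Environmental noise that is constant within a trial is also included: treat the noisy stimulus as $X$, and replace the loss by its conditional expectation.

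Let $R(T)$ be the Bayes risk of a rule at time $T$. Let $R^*(T)$ be its infimum over all rules, which may be designed for the task and the deadline.

**Result 2.** *For Gaussian tuning, let $0<\varepsilon\le1$.*

*(a) For every task and every $T>0$, the universal rule satisfies*
$$R\big((1+\varepsilon)T\big)\le C\,\varepsilon^{-(2v-1)}R^*(T).$$

*(b) If a rule satisfies $R((1+\varepsilon)T)\le\Gamma R^*(T)$ for one value of $T$ and all two-alternative tasks, then $\Gamma\ge c\,\varepsilon^{-(2v-1)}$.*

The guarantee is multiplicative, so it remains meaningful however small the optimal risk is. No deterministic schedule has such a guarantee, even if $1+\varepsilon$ and $\Gamma$ are replaced by arbitrary constants. A guarantee would force $\Lambda(\delta)$ to grow at least linearly in $\delta$, contradicting (3).

#### 2.2.3 Onset and spike count

By scale invariance, the mean width of the universal rule is exactly proportional to $1/t$. The rule therefore emits $O(\log(T/t_0))$ spikes on average during $[t_0,T]$. The best fixed width for separation $\delta$ emits about $0.315\,\delta T$.

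The singular onset is not needed to attain the exponents. The rule can be started at any $t_0>0$ from a suitable internal value of $P_{t_0}$. This multiplies the bound in Result 1(b) by at most $Ce^{C\delta^2t_0^2}$ for all $T\ge t_0$ (Section 4.2).

### 2.3 The effect of tuning shape

Now let the tuning profile be a symmetric, strictly positive probability density $\varphi$. The total rate is still $\alpha$, and the labels have density $\alpha^{-1}\varphi((\ell-X)/\alpha)$. Define

$$s(z)=-\log\int\sqrt{\varphi(u)\varphi(u-z)}\,du,\qquad D(z)=\int\varphi(u)\log\frac{\varphi(u)}{\varphi(u-z)}\,du .$$

By symmetry, the Chernoff exponent of a fixed width is $\alpha(1-e^{-s(\delta/\alpha)})$. The best fixed-width exponent is therefore $\kappa_\varphi\delta$, where $\kappa_\varphi=\sup_{z>0}(1-e^{-s(z)})/z$.

**Result 3.** *(a) If $\varphi$ is log-concave, one blind rule satisfies, for all $\delta,T>0$,*
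$$\mathcal E(\delta,T)\le\exp\left\{-\kappa_\varphi\delta T+C_\varphi(1+\delta^2)(1+T)^{2/3}\right\}.$$

*(b) If $I=\int_0^\infty D(z)z^{-2}dz<\infty$, every rule satisfies*
$$\int_0^\infty\log^+\!\left(\frac1{4\mathcal E(\delta,T)}\right)\frac{d\delta}{\delta^2}\le IT .$$

In case (b), Fatou's lemma shows that no rule attains even a fixed positive fraction of $\kappa_\varphi\delta$ at every separation. The Lorentzian profile $\varphi(u)=1/(\pi(1+u^2))$ is an example, since $D(z)=\log(1+z^2/4)$ (Chyzak and Nielsen, 2019) and $I=\pi/2$.

## 3 Discussion

We have shown that feedback of the population spike count can replace knowledge of the task, at a cost that we determined up to constants. The count of a blind rule says nothing about the stimulus. It does reveal whether the current trial has been unusually poor in spikes, and such trials dominate small error probabilities. This is compatible with the simulations of Yaeli and Meir (2010), which concerned the MSE under a Gaussian prior.

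The universal rule differs from their greedy process in a testable way. Their fitted mean width is $(t/3+1/\sigma)^{-1}$, so both accounts give a trial-averaged width that decays like $1/t$. Under (4), however, the width on a single trial follows a sawtooth, and tuning broadens during a population silence. Measuring the width as a function of the time since the last population spike would distinguish the two.

The model is idealized. It assumes a continuum of neurons, a static scalar stimulus, no baseline firing and unrestricted instantaneous retuning. We make no claim when these assumptions fail, and Result 3 shows that the tails of the tuning functions matter. The powers in Results 1 and 2 are sharp, but we have not computed the multiplicative constants. The benefit at very small spike counts is therefore not quantified here.

## 4 Methods

### 4.1 Distribution of the precision

The *drift* of a function $F(t,P_t)$ is

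$$\partial_tF+\alpha\left[F(t,P+\alpha^{-2})-F(t,P)\right].$$

Subtracting the integrated drift leaves a local martingale. Hence a bounded $F$ with nonnegative drift is a submartingale, and a nonnegative $F$ with nonpositive drift is a supermartingale. For a singular onset we apply this on $[t_0,T]$ and let $t_0\to0$.

For $y>0$ put
$$M_t(y)=\exp(gyt-y^2P_t).$$
Its drift is nonnegative by (1), so every rule has

$$\mathbb E M_T(y)\ge1.\tag{5}$$

We need three finer estimates, which are proved in Sections S1–S3. Write $N=\theta^2T^2/p$.

**(A)** The universal rule satisfies $\Pr(P_T\le p)\le C(1+N)^{v-1}e^{-vN}$.

**(B)** There is a continuous decreasing function $f$, with $f(0)=1$ and $f(N)\asymp(1+N)^{-v}e^{-vN}$, such that every rule has $\Pr(P_T\le p)\ge f(N)$. For each $T$ and $p$, some blind rule has $\Pr(P_T\le p)\le Cf(N)$.

**(C)** For all $y_0>0$, every rule satisfies
$$\frac1{y_0}\int_{y_0}^{2y_0}\mathbb E M_T(y)\,dy\ge c(1+y_0T)^{v-1/2}.$$

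The lower bounds hold for each value of $X$, and hence under any prior. We also use the standard Bessel integral

$$\int_0^\infty w^{\nu-1}e^{-w-b^2/w}dw=2b^\nu K_\nu(2b)\le C_\nu\, b^{\nu-1/2}e^{-2b}\qquad(b\ge0.1).\tag{6}$$

It is applied with $p=w/y^2$ and $b=gyT/2$, for which $vN=b^2/w$.

### 4.2 Derivation of the discrimination error

Put $y=\delta/\sqrt8$, so that $gy=\kappa\delta$. The likelihood ratio of stimulus $x+h$ to stimulus $x$ is

$$\exp(hS-h^2P_T/2),\qquad S=\sum_{t_i\le T}(\ell_i-x)\alpha_i^{-2}.\tag{7}$$

For a singular onset the series converges because its conditional variance is $P_T<\infty$. The error for the pair $x\pm\delta/2$ is therefore

$$\tfrac12\,\mathbb E_x\exp(-\delta|S|/2-y^2P_T).\tag{8}$$

Let $U$ be standard normal, and define

$$Q(u)=\tfrac12\,\mathbb E\,e^{-\sqrt{2u}\,|U|-u}=\frac1{2\sqrt\pi}\int_u^\infty w^{-1/2}e^{-w}dw\asymp\frac{e^{-u}}{\sqrt{1+u}}.$$

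For a blind rule, $S\sim\mathcal N(0,P_T)$ given the widths, so $\mathcal E=\mathbb E\,Q(y^2P_T)$.

For a general rule, average (8) over $x=X\sim\mathcal N(0,1/p_0)$. The posterior is Gaussian, so $X=\hat\mu+U/\sqrt{P_T+p_0}$, where $\hat\mu$ is the posterior mean and $U$ is independent of the data. Then

$$S=p_0\hat\mu-\frac{P_TU}{\sqrt{P_T+p_0}},\qquad |S|\le p_0|\hat\mu|+\sqrt{P_T}\,|U| .$$

Since $\mathbb E\,p_0|\hat\mu|\le\sqrt{p_0}$, we obtain

$$\mathcal E(\delta,T)\ge\mathbb E\,Q(y^2P_T)-\delta\sqrt{p_0}/4.\tag{9}$$

Next write $\mathbb E\,e^{-y^2P_T}=e^{-\Lambda}$. The event $y^2P_T\le\Lambda+\log2$ contributes at least half of this expectation, so

$$c(1+\Lambda)^{-1/2}e^{-\Lambda}\le\mathbb E\,Q(y^2P_T)\le e^{-\Lambda}.$$

For a deterministic schedule, the Poisson exponential formula gives (2). For any rule, $\Lambda\le gyT$ by (5), and hence

$$\mathbb E\,Q(y^2P_T)\ge c(1+yT)^{-1/2}e^{-gyT}\,\mathbb E M_T(y).\tag{10}$$

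**Proof of Result 1.** The lower bound in (a) follows from (5), (9) and (10) on letting $p_0\to0$.

For the upper bound, take $\alpha=y/\sqrt v$. Then $y^2P_T=vK$ with $K\sim\mathrm{Pois}(\alpha T)$. With $K'\sim\mathrm{Pois}(\theta\alpha T)$,

$$\mathcal E\le C\,\mathbb E\frac{\theta^K}{\sqrt{1+K}}=Ce^{-gyT}\,\mathbb E\frac1{\sqrt{1+K'}}\le\frac{Ce^{-gyT}}{\sqrt{\theta\alpha T}} .$$

For (b), combine the integral form of $Q$ with (A) and (6):

$$\mathcal E\le C\int_0^\infty w^{-1/2}\left[1+(b^2/w)^{v-1}\right]e^{-w-b^2/w}dw\le Cb^{v-1}e^{-2b},\qquad 2b=\kappa\delta T .$$

For (c), multiply (9) and (10) by $e^{gyT}$, average over the octave, apply (C), and let $p_0\to0$. This gives
$$\sup_{\delta\in[\delta_0,2\delta_0]}e^{\kappa\delta T}\mathcal E(\delta,T)\ge c(\delta_0T)^{v-1},$$
which proves (c) in view of (a). ∎

**Narrowing rules.** After $k$ spikes the greedy process has width $\sigma2^{-k/2}$ and precision less than $2^k/\sigma^2$. It then waits longer than $T$ with probability $\exp(-\sigma2^{-k/2}T)$. Choosing $2^k\asymp T^{2/3}$ gives the bound in Section 2.1.

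For any nonincreasing rule, choose $a$ with $\Pr_0(\alpha(1)\le a)>0$. Given this event, silence on $(1,T]$ has probability at least $e^{-aT}$. Equation (8) then gives $\mathcal E\ge c_\delta e^{-aT}$, with $c_\delta$ depending on the rule.

**Finite onset.** Draw $P_{t_0}$ from its law under the universal rule, conditioned to be at most its median $Ct_0^2$. Run (4) from $t_0$, ignoring earlier spikes. The conditioning multiplies expectations of nonnegative quantities by at most $2$. The precision actually collected is $P_T-P_{t_0}$, and $Q(u-u_0)\le Ce^{2u_0}Q(u)$ for $u\ge u_0\ge0$. This proves the claim in Section 2.2.3.

### 4.3 Derivation of the Bayes risk

Let $Y_p=pX+B_p$, where $B$ is a Brownian motion independent of $X$. Let $r(p)$ be the Bayes risk after observing $Y$ on $[0,p]$. The function $r$ is nonincreasing, and by (7) a blind rule has $R(T)=\mathbb E\,r(P_T)$.

Let $V$ have distribution function $p\mapsto f(\theta^2T^2/p)$. We claim that

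$$R^*(T)\ge\mathbb E\,r(V).\tag{11}$$

For blind rules this is immediate from (B). For rules that read the labels, we use the Brownian embedding familiar from sequential analysis.

Let $\omega$, independent of $(X,B)$, consist of the seed and the unit exponential clocks that generate the spike times. When a spike raises the precision from $p$ to $p'$, give it the label $(Y_{p'}-Y_p)/(p'-p)$. By the strong Markov property, this reproduces the model. Moreover, $P_T$ is a stopping time for $\mathcal G_p=\sigma(\omega,\,Y_q:q\le p)$, and the data are $\mathcal G_{P_T}$-measurable.

At any finite stopping time $\tau$, the posterior is the prior reweighted by $\exp(xY_\tau-x^2\tau/2)$. The least posterior expected loss is therefore a function $\rho(\tau,Y_\tau)$. Its expectation is the Bayes risk given $\mathcal G_\tau$, so it cannot increase when $\tau$ is replaced by a later stopping time.

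Now condition on the entire path $Y$. The labels become functions of $\omega$, so the rule becomes blind. Estimate (B) gives, almost surely,

$$A_p:=\Pr(P_T\le p\mid Y)\ge f(\theta^2T^2/p)\quad\text{for all }p>0 .$$

The variable $A_p$ depends only on $Y$ up to $p$. Hence, for $0<u<1$, the quantile $\tau_u=\inf\{p:A_p\ge u\}$ is a stopping time. It is at most the deterministic $u$-quantile $p_u$ of $V$. Therefore

$$R(T)\ge\mathbb E\,\rho(P_T,Y_{P_T})=\int_0^1\mathbb E\,\rho(\tau_u,Y_{\tau_u})\,du\ge\int_0^1r(p_u)\,du,$$

which proves (11).

**Proof of Result 2(a).** By (A) and (B), the universal rule satisfies

$$\frac{\Pr(P_{(1+\varepsilon)T}\le p)}{\Pr(V\le p)}\le C(1+N)^{2v-1}e^{-2v\varepsilon N}\le C\varepsilon^{-(2v-1)} .$$

Each set $\{p:r(p)>u\}$ is an initial interval. Integrating over $u\ge0$ gives
$$\mathbb E\,r(P_{(1+\varepsilon)T})\le C\varepsilon^{-(2v-1)}\,\mathbb E\,r(V),$$
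and (11) completes the proof. ∎

**Proof of Result 2(b).** Put $T'=(1+\varepsilon)T$ and fix $p>0$. Let $X$ equal $0$ or $h$ with equal probabilities. Charge $1$ for an error when $X=0$, and $e^{h^2p/2}$ for an error when $X=h$. By (7), the risk of any rule at time $t$ is

$$\tfrac12\,\mathbb E_0\min\left\{1,\exp\left(hS+h^2(p-P_t)/2\right)\right\}.$$

As $h\to\infty$, its limit points lie between $\frac12\Pr_0(P_t<p)$ and $\frac12\Pr_0(P_t\le p)$. Comparing the given rule with the blind rule in (B), we find

$$\Pr\nolimits_0(P_{T'}<p)\le C\Gamma N^{-v}e^{-vN}\quad\text{for all }p>0 .$$

Take $y_0=1/(\varepsilon T)$ and $y\in[y_0,2y_0]$. By (6),

$$\mathbb E_0\,e^{-y^2P_{T'}}=\int_0^\infty e^{-w}\Pr\nolimits_0(P_{T'}<w/y^2)\,dw\le C\Gamma\,\varepsilon^{v-1/2}e^{-gyT}.$$

Since $gy(T'-T)\le2g$, we have $\mathbb E_0M_{T'}(y)\le C\Gamma\varepsilon^{v-1/2}$ throughout the octave. By (C), its average is at least $c\,\varepsilon^{-(v-1/2)}$. Hence $\Gamma\ge c\,\varepsilon^{-(2v-1)}$. ∎

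### 4.4 General tuning shapes

**Proof of Result 3(a).** Marginals of log-concave functions are log-concave (Prékopa, 1973), so $s$ is finite and convex.

We first check that the supremum defining $\kappa_\varphi$ is attained. Write
$$1-e^{-s(z)}=\tfrac12\int\left(\sqrt{\varphi(u)}-\sqrt{\varphi(u-z)}\right)^2du .$$
As $z\to0$, the region $|u|\le L$ contributes $O(z^2)$, because $\sqrt\varphi$ is locally Lipschitz. For $L>1$, the rest contributes at most $z\varphi(L-1)$, by monotonicity of the tails. Thus $1-e^{-s(z)}=o(z)$, and the supremum is attained at some $z_*\in(0,\infty)$.

Put $q=e^{-s(z_*)}=1-\kappa_\varphi z_*\in(0,1)$. Near $z_*$ we have $s(z)\le-\log(1-\kappa_\varphi z)$, with equality at $z_*$. Convexity then gives $s'(z_*)=\kappa_\varphi/q$ and

$$s(z)\ge\kappa_\varphi z/q-\beta,\qquad\beta=(1-q)/q+\log q.\tag{12}$$

Define the rule by

$$\alpha(t)=a_t+a_t^2\,G_{t-}^+,\qquad G_t=t-\sum_{t_i\le t}\frac1{q\alpha_i},\qquad a_t=(1+t)^{-1/3}.$$

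Its width is bounded on bounded time intervals. We analyze it with a quadratic potential, as in approachability and online learning (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006). Let $K_t$ be the spike count, and put

$$W_t=\exp\left\{\tfrac12(1-q)a_t^2(G_t^+)^2+\beta K_t\right\}.$$

Between spikes, $\log W$ grows at rate at most $(1-q)\alpha$. At a spike, using $a^2G^+=\alpha-a$ and $a\le\alpha$, it changes by at most

$$\beta-\frac{1-q}{q}\left(1-\frac a\alpha\right)+\frac{(1-q)a^2}{2q^2\alpha^2}\le\log q+C_\varphi\frac a\alpha .$$

The drift of $W$ is therefore at most
$$W\left[(1-q)\alpha+\alpha(q-1+C_\varphi a/\alpha)\right]=C_\varphi aW,$$
so $\mathbb EW_T\le\exp\{C_\varphi(1+T)^{2/3}\}$.

Finally, apply the Bhattacharyya bound conditionally on the widths, use (12), and complete the square:

$$\mathcal E\le\mathbb E\,e^{-\sum_is(\delta/\alpha_i)}\le e^{-\kappa_\varphi\delta T}\,\mathbb E\,e^{\kappa_\varphi\delta G_T+\beta K_T}\le\exp\left\{-\kappa_\varphi\delta T+\frac{\kappa_\varphi^2\delta^2}{2(1-q)a_T^2}\right\}\mathbb EW_T .$$

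This is the stated bound. ∎

**Proof of Result 3(b).** By the chain rule, the relative entropy between the data under stimuli $0$ and $\delta$ is

$$\Delta(\delta)=\mathbb E_0\int_0^T\alpha(t)\,D\big(\delta/\alpha(t)\big)\,dt .$$

Two equiprobable laws at relative entropy $\Delta$ cannot be discriminated with error below $\frac14e^{-\Delta}$ (Bretagnolle and Huber, 1979). Hence $\log^+(1/(4\mathcal E))\le\Delta(\delta)$. The substitution $\delta=\alpha z$ and Tonelli's theorem give $\int_0^\infty\Delta(\delta)\delta^{-2}d\delta=IT$. ∎

# Supplementary Material

We repeatedly use the identities $1-\theta=2v\theta$ and $g^2=4v\theta^2$.

## S1. Construction and tail of the universal process

Put $n=\theta^2t^2/P_t$ and use logarithmic time $\tau=\log t$. Under (4), $n$ grows according to $dn/d\tau=2n$, and it jumps to $j(n)=n^2/(n+1)$ at rate $n/\theta$. Its generator is

$$\mathcal Lh(n)=2nh'(n)+\frac n\theta\big[h(j(n))-h(n)\big].$$

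The process is nonexplosive and Feller on $(0,\infty)$, because its flow, rate and jump map are continuous and $n(\tau)\le n(0)e^{2\tau}$. Direct calculation gives

$$\mathcal Ln\le\frac1\theta-\left(\frac1\theta-2\right)n\le\frac1\theta-n,\qquad \mathcal Ln^{-1/2}=\frac{\sqrt{n+1}-\sqrt n}{\theta}-n^{-1/2}\le\frac1\theta-n^{-1/2}.$$

Thus $\mathbb E[n+n^{-1/2}]$ stays bounded, and the Krylov–Bogolyubov theorem provides a stationary law.

Fix such a law, take the stationary process on $\tau\in\mathbb R$, and define $P_t=\theta^2t^2/n(\log t)$. This process is constant between spikes and jumps by $\alpha_i^{-2}$. As $t\to0$ it tends to zero in probability, and hence almost surely by monotonicity. This is the universal rule.

**Proof of (A).** Let $k(z)=z^{-v}e^{vz+A/z}$ for $z\ge1$, and $k(z)=k(1)$ for $z<1$. For $n\ge2$ and $0\le u\le1$,

$$\frac{k(n-u)}{k(n)}\ge e^{-vu}\left(1+\frac{vu}n+\frac{Au}{n^2}\right).$$

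Integrate over $0\le u\le n-j(n)=1-1/(n+1)$. We have
$$\int_0^1e^{-vu}du=2\theta,\qquad\int_0^1vue^{-vu}du=\theta .$$
Omitting the last $1/(n+1)$ of the unit interval removes $\theta/n+O(n^{-2})$ from the first two terms. The terms of order $1/n$ therefore cancel. For a sufficiently large absolute constant $A$,

$$\int_{j(n)}^nk\ge\left(2\theta+\frac{cA-C}{n^2}\right)k(n)\ge2\theta k(n)\qquad(n\ge2).\tag{13}$$

For $m\ge2$, let $h(n)=\int_0^{\min(n,m)}k$. This function is bounded and Lipschitz, and $\mathcal Lh$ is bounded. Stationarity gives $\mathbb E\,\mathcal Lh(n)=0$.

We have $\mathcal Lh\le C$ for $n<2$. We have $\mathcal Lh\le0$ for $2\le n<m$ by (13), and for $n\ge m$ because $h$ is constant there. If $m\le n\le m+\frac12$, then $j(n)\le m-\frac16$, so $\mathcal Lh\le-c\,m^{1-v}e^{vm}$. It follows that

$$\Pr\left(m\le n\le m+\tfrac12\right)\le Cm^{v-1}e^{-vm}.$$

Summing over consecutive intervals proves (A), since $\{P_T\le p\}=\{n\ge N\}$. In particular $\mathbb En<\infty$, and $\mathbb E\alpha(t)=\mathbb En/(\theta t)$. ∎

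## S2. Reaching a prescribed precision

In this section $n=\theta^2(T-t)^2/(p-P_t)$ is formed from the remaining time and the remaining precision. We set $n=\infty$ once $P_t\ge p$.

**Lower bound in (B).** Define $f(n)=\exp(-\int_0^nw)$, where

$$w(n)=\begin{cases}(2v+A)\,n^{-1/2},&n\le1,\\ v+v/n+A/n^2,&n\ge1.\end{cases}$$

Then $w$ is decreasing, $f(\infty)=0$, and $f$ has the properties stated in (B). The process $f(n)$ starts at $f(N)$ and ends at $\mathbf 1\{P_T<p\}$. It suffices to show that its drift is nonnegative for every width.

Write $\alpha=a\,\theta(T-t)/(p-P)$. A spike increases $n$ by $z=1/(a^2-1/n)$ if $a^2n>1$, and by $z=\infty$ otherwise. Since $w$ decreases, the drift is at least

$$\frac{\theta(T-t)}{p-P}\,f(n)\left[2\theta w-a(1-e^{-wz})\right],\qquad w=w(n).$$

Put $\xi^2=wz$ and $\eta=1/(nw)$. In both cases $a^2\le w(\xi^{-2}+\eta)$. The bracket is therefore nonnegative provided that

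$$H(\eta):=\sup_{\xi>0}\,(\xi^{-2}+\eta)(1-e^{-\xi^2})^2\le4\theta^2w=g^2w/v.\tag{14}$$

Let $d=\min(|\xi-\sqrt v|,1)$. By (1), $\xi^{-2}(1-e^{-\xi^2})^2\le g^2-cd^2$. Also $(1-e^{-\xi^2})^2\le vg^2+Cd$. Maximizing over $d$ gives
$$H(\eta)\le g^2(1+v\eta)+C\eta^2 .$$

For $n\ge1$ we have $\eta\le1/(nv)$, so $H\le g^2(1+1/n)+C/n^2$. For $n\le1$ we use $H\le g^2+\eta\le(g^2+1)n^{-1/2}$. In both ranges, (14) holds when $A$ is a sufficiently large absolute constant. ∎

**Upper bound in (B).** Replace $p$ by $p'=p(1+1/N)$ in the definition of $n$, so that $n$ starts in $[N-1,N]$. Use the width

$$\alpha(t)=\frac{\theta(T-t)}{p'-P_{t-}}$$

until either $P_t>p$ or $n$ falls to a constant $n_0>1$. Use any fixed width afterwards. The width is bounded, because $p'-P_{t-}\ge p/N$ until the switch. Before the switch, a spike maps $n$ to $n^2/(n-1)$.

For $f_1(n)=n^{-v}e^{-vn-A/n}$, the drift divided by $\alpha f_1$ equals

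$$2\theta\left(v+\frac vn-\frac A{n^2}\right)+\left(1-\frac1n\right)^v\exp\left(-\frac{vn}{n-1}+\frac A{n^2}\right)-1=\frac{-\theta A+O(1)}{n^2}+O_A(n^{-3}).$$

Choose first $A$ and then $n_0$ so that this is negative for $n\ge n_0$. The stopped process $f_1(n)$ is then a supermartingale.

Suppose $N>n_0+1$. On $\{P_T\le p\}$, the process $n$ tends to zero and has no downward jumps, so it hits $n_0$. Therefore
$$\Pr(P_T\le p)\le\frac{f_1(n(0))}{f_1(n_0)}\le Cf(N).$$
For $N\le n_0+1$ the bound is trivial. ∎

## S3. The cost of an unknown separation

We prove (C). Rescaling widths and time, we may take $y_0=1$. Put $\gamma=1/(2v)<1$ and

$$Z_t=\left(\int_1^2M_t(y)^\gamma dy\right)^{1/\gamma}.$$

Power transformations of this kind are familiar in risk-sensitive control (Fleming and Soner, 2006). Here $\gamma$ is chosen so that $\psi(u)=e^{-\gamma u^2}$ satisfies $\psi''(\sqrt v)=0$.

Let $\langle\cdot\rangle$ denote averaging over $[1,2]$ with density proportional to $M_t(y)^\gamma$. Write $\bar y=\langle y\rangle$ and $m_k=\langle|y-\bar y|^k\rangle$.

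**Concentration.** Whatever the value of $P_t$,

$$m_3\le C(1+t)^{-3/2}.\tag{15}$$

To see this, let $y_*$ be the mode of the density. If $P_t\ge gt/8$, the log-density has second derivative at most $-\gamma gt/4$. Otherwise its slope is at least $\gamma gt/2$ throughout $[1,2]$, and $y_*=2$. In both cases it decreases away from $y_*$ with slope at least $\gamma gt|y-y_*|/4$ in magnitude. Hence $|y-y_*|$ is stochastically dominated by the absolute value of a centered Gaussian of variance $4/(\gamma gt)$. Together with $m_3\le1$, this proves (15).

**Drift.** With $\xi=\bar y/\alpha$, the drift of $Z$ divided by $Z$ is

$$\alpha\left[g\xi-1+\langle\psi(y/\alpha)\rangle^{1/\gamma}\right].\tag{16}$$

This is nonnegative if $\xi\ge1/g$. Otherwise $1/\alpha\le\xi\le1/g$, and we expand $\psi$ about $\xi$. The linear term averages to zero, $|\psi''(\xi)|\le C|\xi-\sqrt v|$, and $\psi'''$ is bounded. Since $u\mapsto u^{1/\gamma}$ is Lipschitz on $[0,1]$,

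$$\langle\psi(y/\alpha)\rangle^{1/\gamma}\ge e^{-\xi^2}-C|\xi-\sqrt v|\frac{m_2}{\alpha^2}-C\frac{m_3}{\alpha^3}.$$

By (1), $\alpha[g\xi-1+e^{-\xi^2}]\ge c(\xi-\sqrt v)^2$ in this range. Thus (16) is at least

$$c(\xi-\sqrt v)^2-C|\xi-\sqrt v|\,m_2-Cm_3\ge-C(m_2^2+m_3)\ge-Cm_3,$$

where we used $m_2^2\le m_3^{4/3}\le m_3$. The bound (15) is integrable over $t\ge0$, and $Z_0=1$. Hence $\mathbb EZ_T\ge c$ for every rule and every $T$.

**Conclusion.** By (15) and Markov's inequality, at time $T$ an interval $J$ of length at most $C(1+T)^{-1/2}$ carries at least half of the density. Hölder's inequality gives

$$\tfrac12Z_T^\gamma\le\int_JM_T^\gamma\le|J|^{1-\gamma}\left(\int_1^2M_T\right)^\gamma .$$

Since $1/\gamma-1=2v-1$, it follows that $\int_1^2M_T\ge c(1+T)^{v-1/2}Z_T$. Taking expectations proves (C). ∎
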